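\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Query Complexity of Backward Stable\\
Least Absolute Deviation Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner sees $n$ points in $\R^d$ and pays for each label it reads. For least absolute deviation regression, about $d/\eps^2$ labels are known to give a loss within a factor $1+\eps$ of the optimum. That guarantee is not itself robust, since one large outlier makes it vacuous. We show that the same budget gives a much stronger one. With $O(d\log(d/\delta)/\eps^2)$ queries and probability $1-\delta$, the learner can return an \emph{exact} minimizer of the loss on all $n$ points, after the weight of each point is changed by at most a factor $1\pm\eps$. This is the regression analogue of finding a median up to rank error $\eps$. The bound is optimal in $d$, $\eps$ and $\delta$, even for adaptive algorithms. The corresponding stationarity guarantee holds, with the same number of queries, for every sum of nonnegative convex losses with known Lipschitz seminorms and every closed parameter set. The uniform convergence statement that would imply these results needs $\Omega(d^2/\eps^2)$ queries. We use instead a \emph{one-sided transfer} inequality for the minimizer of a randomly tilted empirical loss. Its proof is elementary, and the analysis needs no chaining.
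\end{abstract}

\section{Introduction}

Let $A$ be a known $n\times d$ matrix with rows $a_i^\top$, and let $y\in\R^n$ be a hidden vector whose entries can be queried one at a time. Least absolute deviation regression, or $\ell_1$ regression, minimizes $L(\beta)=\sum_{i=1}^n|a_i^\top\beta-y_i|$. \citet{CD21} and \citet{PPP21} showed that $O(d\log(d/\eps\delta)/\eps^2)$ queries suffice to find, with probability $1-\delta$, a vector whose loss is at most $(1+\eps)\min_\beta L(\beta)$.

The $\ell_1$ loss is chosen because its minimizer behaves like a median. An approximation of the optimal value does not preserve this. Take $d=1$ and $a_i=1$, with all labels in $[0,1]$ except for one outlier of size $1+n/\eps$. Then every $\beta\in[0,1]$ is a $(1+\eps)$-approximation, including the smallest label. In higher dimension no outlier is needed: if one part of the data is much noisier than the rest, its loss hides the errors made elsewhere.

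For medians, the standard remedy is to measure error in rank. A number $\beta$ is an $\eps$-approximate median if at most $(1+\eps)n/2$ labels lie strictly on either side of it. Equivalently, $\beta$ is an exact weighted median for some weights in $[1-\eps,1+\eps]$. The second form is a backward error bound in the sense of numerical analysis, and it makes sense in any dimension.

\begin{definition}[Backward query complexity]\label{def:backward}
A vector $\wt\beta$ has \emph{backward error} at most $\eps$ if
\[
\wt\beta\in\argmin_{\beta\in\R^d}\ \sum_{i=1}^n c_i\,|a_i^\top\beta-y_i|
\qquad\text{for some } c_1,\dots,c_n\in[1-\eps,1+\eps].
\]
Let $\Bc(d,\eps,\delta)$ be the least $m$ for which a randomized algorithm, on every $n$, $A$ and $y$, reads at most $m$ labels and achieves backward error at most $\eps$ with probability at least $1-\delta$.
\end{definition}

By Lemma~\ref{lem:equiv} below, $\wt\beta$ has backward error at most $\eps$ if and only if
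\begin{equation}\label{eq:lad}
L(\wt\beta)\le L(\beta)+\eps\,\|A(\beta-\wt\beta)\|_1\qquad\text{for all }\beta\in\R^d.
\end{equation}
Since $\|A(\beta-\wt\beta)\|_1\le L(\beta)+L(\wt\beta)$, this implies $L(\wt\beta)\le\frac{1+\eps}{1-\eps}\min_\beta L(\beta)$. Unlike relative error, backward error depends only on the signs of the residuals, so making an outlier larger does not weaken it. It also preserves the sign balance of the exact solution \citep{KB78}. If the indicator vector of a set $G$ of rows lies in the column span of $A$, then \eqref{eq:lad} along that direction shows that at most $(1+\eps)|G|/2$ residuals in $G$ are positive, and at most as many are negative. This holds however small $G$ is and whatever the scale of its noise.

It is not evident that $\Bc$ is finite. For the $\ell_p$ loss with $p>1$ the analogous task takes $\Omega(n)$ queries. Indeed, if $a_i=1$ and only one label is nonzero, then every weighted minimizer has the sign of that label.

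\subsection{Main Results}

We determine the backward query complexity up to an absolute constant. It is no larger than the bound above for relative error.

\begin{theorem}\label{t:lad}
For all $d\ge1$, $0<\eps\le1/4$ and $0<\delta\le0.01$,
\[
\Bc(d,\eps,\delta)=\Theta\!\left(\frac{d\log(d/\delta)}{\eps^2}\right).
\]
The upper bound uses non-adaptive queries, and the lower bound allows adaptive ones.
\end{theorem}

The algorithm samples rows by their Lewis weights, as in earlier work. It then adds a small penalty and a random linear term to the sampled loss and solves one linear program.

\citet{CD21} close by asking for outlier-robust bounds in other learning problems, including classification and non-linear regression. Our second result gives such a bound for convex losses in general. A query now reveals one term of the objective.

\begin{theorem}\label{t:general}
Let $N_1,\dots,N_n$ be known seminorms on $\R^d$ whose sum $N$ is a norm. Let $f_1,\dots,f_n:\R^d\to\R_{\ge0}$ be hidden convex functions with
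\begin{equation}\label{eq:lip}
|f_i(\beta)-f_i(\beta')|\le N_i(\beta-\beta')\qquad\text{for all }\beta,\beta',
\end{equation}
and let $L=\sum_if_i$. For every nonempty closed $X\subseteq\R^d$ and $\eps,\delta\in(0,1/2]$, an algorithm that queries $O(d\log(d/\delta)/\eps^2)$ of the functions returns, with probability $1-\delta$, a point $\wt\beta\in X$ with
\begin{equation}\label{eq:stat}
L(\wt\beta)\le L(\beta)+\eps\,N(\beta-\wt\beta)\qquad\text{for all }\beta\in X.
\end{equation}
The distribution of the queries depends only on the seminorms, $\eps$ and $\delta$.
\end{theorem}

We call a point satisfying \eqref{eq:stat} \emph{$\eps$-stationary on $X$}. This is the inequality in the variational principle of \citet{Eke74}, and it is a global statement even when $X$ is not convex. Taking $N_i(v)=|a_i^\top v|$ covers quantile, Huber, hinge and logistic regression with no assumption on $A$ or $y$. General seminorms cover vector-valued labels measured in arbitrary norms. By Theorem~\ref{t:lad}, the number of queries is optimal.

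For general seminorms, the sharp logarithm relies on recent estimates for isotropic convex bodies \citep{Biz26}. Classical estimates give the theorem with one more factor of $\log(3d)$. Theorem~\ref{t:lad} and the case $N_i(v)=|a_i^\top v|$ need neither.

\subsection{Key Technique: One-Sided Transfer}

Let $\wt L=\sum_is_if_i$ be a sparse unbiased estimate of $L$. The robust uniform convergence of \citet{CD21} controls the increments of $L-\wt L$ from one fixed point, the optimum. In \eqref{eq:lad} the increments start at $\wt\beta$, which depends on the sample. The natural approach is to control the increments between all pairs of points, so that any minimizer of $\wt L$ satisfies \eqref{eq:lad}. This is too expensive.

\begin{theorem}\label{t:uniform}
Let $d\ge2$ and $0<\eps\le1/160$. Suppose that, on every instance of $\ell_1$ regression in dimension $d$, an algorithm returns with probability $0.99$ a function $\wt L$ such that
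\begin{equation}\label{eq:uniform}
\big|(L-\wt L)(\beta)-(L-\wt L)(\beta')\big|\le\eps\,\|A(\beta-\beta')\|_1\qquad\text{for all }\beta,\beta'.
\end{equation}
Then it makes $\Omega(d^2/\eps^2)$ queries.
\end{theorem}

We therefore study the distribution of the output. Subtract a linear term $\ip g\beta$ from the empirical objective, where $g$ is Gaussian. Each candidate $\beta$ has a \emph{cell}, the set of $g$ for which it is the minimizer. When a convex function is added to the objective, the new cell of $\beta$ contains a translate of the old one, and a short translation changes Gaussian measure only slightly. So adding a term to the sample cannot make an output much \emph{less} likely. Up to a small tail term, this gives
\begin{equation}\label{eq:informal}
(1-O(\eps))\;\E\sum_ih_i(\wt\beta)\ \le\ \E\sum_is_ih_i(\wt\beta)\qquad\text{for arbitrary functions }h_i\ge0.
\end{equation}
The reverse inequality is false, because an $\ell_1$ fit passes exactly through some sampled points and typically through no others.

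One direction is enough. Suppose that $\beta$ violates \eqref{eq:stat}, with witness $\beta'$, and set
\[
h_i(\beta)=\frac{N_i(\beta'-\beta)+f_i(\beta)-f_i(\beta')}{N(\beta'-\beta)}.
\]
The Lipschitz condition makes $h_i$ nonnegative. Its sum over the whole data set exceeds $1+\eps$. If $\beta$ minimizes the tilted objective, its weighted sum over the sample is at most about $1$. By \eqref{eq:informal}, such outputs are rare. The last step needs a subspace embedding, which we derive from the same inequality.

\subsection{Related Work}

For relative error, least squares needs $\Theta(d/\eps)$ queries \citep{CP19}. The $\ell_1$ bounds of \citet{CD21} and \citet{PPP21} build on Lewis weight sampling \citep{Lew78,Tal90,CP15}, and \citet{MMWY22} treat other $\ell_p$ losses and $M$-estimators. The analysis of \citet{CD21} includes an error bound in terms of the distance $\|A(\beta-\beta^*)\|_1$ to the optimum $\beta^*$. That bound ignores outliers, but one noisy direction can still dominate it, so it does not give \eqref{eq:lad}. We know of no earlier bound on $\Bc$.

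When all terms are known, $\ell_1$ sparsifiers with $O(d/\eps^2)$ rows exist \citep{RR26}. \citet{JLLS23} sparsify sums of seminorms by sampling $O(d\log(d/\eps)\log^{2.5}(d)/\eps^2)$ terms. They weight each seminorm by its average under a log-concave measure, and our weights in Section~\ref{sec:general} adapt that idea. Sparsifiers preserve the values of the loss, while backward error concerns its slopes.

\citet{ADS26} use the example of the median to argue for stationarity as the goal of stochastic convex optimization, and they give consistent estimators from i.i.d.\ samples. For general convex losses, subdifferentials need not converge uniformly even in the plane \citep{TR25}, and an empirical minimizer can be far from stationary at every sample size \citep{ADS26}. For quantile regression, \citet{Duc25} uses VC theory to bound the coverage error on a group of mass $\mu$ by $O(\sqrt{d\log m/(m\mu)})$ from $m$ samples. With $d$ groups of equal mass, this calls for more than $d^2/\eps^2$ samples.

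Random linear terms, and their analysis by translating the noise, come from online learning \citep{KV05} and from objective perturbation in differential privacy \citep{CMS11}. Inequality \eqref{eq:informal} is modelled on the principle that privacy implies generalization \citep{DFH15,BNS16}. Objective perturbation uses smoothness and strong convexity to get a two-sided comparison. We use the side that holds without them. The inclusion of cells is the observation behind the superadditivity of the Monge--Amp\`ere measure \citep[see][]{Fig17}.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of Theorem~\ref{t:general}. For $\ell_1$ regression, $f_i(\beta)=|a_i^\top\beta-y_i|$, $N_i(v)=|a_i^\top v|$ and $X=\R^d$. In the upper bounds we delete dependent columns of $A$, so that $N(v)=\|Av\|_1$ is a norm. We also discard terms with $N_i=0$, which are constant.

Given coefficients $s_i\ge0$, write $\wt L=\sum_is_if_i$ and $\wt N=\sum_is_iN_i$. The dual norm is $N^*(g)=\max\{\ip gv:N(v)\le1\}$. The vector $\gamma$ is standard Gaussian in $\R^d$, $x_+=\max\{x,0\}$, and logarithms are natural. Proofs for this section are in Appendix~\ref{app:prelim}.

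\paragraph{Stationarity and backward error.} Without constraints, a stationary point solves a nearby problem exactly.

\begin{lemma}\label{lem:equiv}
Let $N(v)=\|Av\|_1$ and $0<\eps<1$. A point is $\eps$-stationary on $\R^d$ if and only if it minimizes $L(\beta)+\sum_it_i\,a_i^\top\beta$ for some $t\in[-\eps,\eps]^n$. For $\ell_1$ regression, this holds if and only if its backward error is at most $\eps$.
\end{lemma}

\paragraph{Admissible weights.} Our problems are invariant under invertible linear changes of coordinates. We choose the coordinates and the sampling weights together.

\begin{definition}\label{def:adm}
Positive numbers $w_1,\dots,w_n$ with sum $W$ are \emph{admissible} if, for all $v$ and $i$,
\[
\|v\|_2\le N(v),\quad N_i(v)\le w_i\|v\|_2,\quad
\E N^*(\gamma)\le2\sqrt{\log 3W},\quad \E N_i(\gamma)\le2w_i\sqrt{\log 3W}.
\]
\end{definition}

The first two conditions imply that $W\ge1$, that $N_i\le w_iN$, and that $N^*$ and $N_i/w_i$ are $1$-Lipschitz for the Euclidean norm.

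\paragraph{Lewis weights.} A matrix of full column rank with nonzero rows has unique $\ell_1$ Lewis weights $w_i>0$, defined by $w_i^2=a_i^\top(\sum_ja_ja_j^\top/w_j)^{-1}a_i$. They sum to $d$ and can be approximated efficiently \citep{Lew78,CP15}.

\begin{lemma}\label{lem:lewis}
In coordinates where $\sum_ja_ja_j^\top/w_j=I$, the Lewis weights are admissible for $N_i(v)=|a_i^\top v|$.
\end{lemma}

\paragraph{Concentration.} We use two standard inequalities \citep[Theorems 5.6 and 6.12]{BLM13}.

\begin{fact}\label{f:gauss}
If $F:\R^d\to\R$ is $1$-Lipschitz, then $\Pr[F(\gamma)>\E F(\gamma)+t]\le e^{-t^2/2}$ for $t\ge0$. In particular, if $\lambda\ge1$ and $\E F(\gamma)\le2\sqrt\lambda$, then both $\Pr[F(\gamma)>4\sqrt\lambda]$ and $\E(F(\gamma)-4\sqrt\lambda)_+$ are at most $e^{-\lambda}$.
\end{fact}

\begin{fact}\label{f:self}
Let $Z\ge0$ be a function of finitely many independent variables, and let $Z_i$ be a function of all but the $i$th. If $0\le Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le Z$, then $\log\E e^{t(Z-\E Z)}\le(e^t-t-1)\,\E Z$ for $t\ge0$.
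\end{fact}

\section{Optimal Analysis for $\ell_1$ Regression}\label{sec:upper}

This section proves the upper bound in Theorem~\ref{t:lad}. The argument uses the Lewis weights only through their admissibility, so we state it for general losses.

\begin{theorem}\label{thm:main}
In the setting of Theorem~\ref{t:general}, let $w_1,\dots,w_n$ be admissible weights with sum $W$. Put
\[
\rho=\frac{\eps}{100},\qquad \lambda=\log\frac{3W}{\delta},\qquad u=\frac{\rho^2}{\lambda},\qquad p_i=\min\Big\{1,\frac{w_i}{u}\Big\}.
\]
Independently for each $i$, let $s_i=1/p_i$ with probability $p_i$ and $s_i=0$ otherwise. Let $g=\sqrt u\,\gamma$ be independent of $s$. With probability at least $1-\delta$, at most $2W/u$ of the $s_i$ are nonzero, and
\begin{equation}\label{eq:estimator}
\wt\beta=\argmin_{\beta\in X}\ \Big\{\wt L(\beta)+5\rho\,N(\beta)-\ip g\beta\Big\}
\end{equation}
exists, is unique, and is $\eps$-stationary on $X$.
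\end{theorem}

We begin with the number of queries. Its mean is $\sum_ip_i\le W/u$. By the Chernoff bound, it exceeds $2W/u$ with probability at most $e^{-W/(3u)}\le e^{-\lambda}\le\delta/3$. In that case the algorithm stops without querying. Lewis weights have $W\le d$, so $2W/u=O(d\log(d/\delta)/\eps^2)$. Together with Lemmas~\ref{lem:equiv} and~\ref{lem:lewis}, Theorem~\ref{thm:main} thus gives the upper bound in Theorem~\ref{t:lad}.

The main tool for the rest of the theorem is the following lemma. It makes no assumption on $\Phi$, and the size of the candidate set does not appear in it.

\begin{lemma}[One-sided transfer]\label{lem:transfer}
Let $X\subset\R^d$ be finite and nonempty, and let $\Phi:X\to\R$ be arbitrary. Let $f:\R^d\to\R$ be convex with $|f(\beta)-f(\beta')|\le M(\beta-\beta')$, where $M$ is a seminorm and $M(v)\le\kappa\|v\|_2$. Let $g=\sqrt u\,\gamma$, and let $\chi$ be an independent Bernoulli variable with mean $p>0$. If $\wh\beta$ minimizes $\Phi(\beta)+\chi f(\beta)-\ip g\beta$ over $X$, then for every $h:X\to\R_{\ge0}$,
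\[
\E\big[(1-\eta)\,h(\wh\beta)\big]\le\E\Big[\frac\chi p\,h(\wh\beta)\Big],
\qquad\text{where}\quad\eta=\frac{M(\gamma)}{\sqrt u}+\frac{\kappa^2}{2u}.
\]
\end{lemma}

\begin{proof}
For $c\in\{0,1\}$, let $V^c_\beta$ be the set of $x\in\R^d$ for which $\beta$ minimizes $\Phi+cf-\ip x\cdot$ over $X$. Two distinct points tie only on a hyperplane. So for $x=g$ the minimizer, which we call $\beta^c$, is almost surely unique.

Fix $\beta\in X$ and a subgradient $z$ of $f$ at $\beta$. Then $\beta$ minimizes $f-\ip z\cdot$. A common minimizer of two functions minimizes their sum, so
\[
V^0_\beta+z\subseteq V^1_\beta .
\]
For every $v$ we have $\ip zv\le f(\beta+v)-f(\beta)\le M(v)$, and in particular $\|z\|_2\le\kappa$. The density $\varphi$ of $g$ therefore satisfies
\[
\frac{\varphi(x+z)}{\varphi(x)}=\exp\Big(-\frac{\ip xz}{u}-\frac{\|z\|_2^2}{2u}\Big)\ge1-\frac{M(x)}u-\frac{\kappa^2}{2u}.
\]
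At $x=g$ the right side is $1-\eta$. Hence
\[
\Pr[\beta^1=\beta]\ge\int_{V^0_\beta}\varphi(x+z)\,dx\ge\E\big[(1-\eta)\one\{\beta^0=\beta\}\big].
\]
Multiplying by $h(\beta)$ and summing gives $\E[(1-\eta)h(\beta^0)]\le\E h(\beta^1)$. Also $\E[(1-\eta)h(\beta^1)]\le\E h(\beta^1)$, since $\eta,h\ge0$. Averaging over $\chi$ yields $\E[(1-\eta)h(\wh\beta)]\le\E h(\beta^1)=\E[(\chi/p)h(\wh\beta)]$.
\end{proof}

The errors in the analysis are described by three quantities, none of which depends on the labels:
\[
\eta_i=2\sqrt u\,\frac{N_i(\gamma)}{w_i}+2u,\qquad
T=\sum_iw_i(\eta_i-10\rho)_+,\qquad
Y=\max_{N(v)=1}\wt N(v).
\]
If $p_i<1$, then $\eta_i$ is the variable $\eta$ of Lemma~\ref{lem:transfer} for $M=2N_i/p_i$ and $\kappa=2u$. The factor $2$ leaves room for a second use of the lemma in Appendix~\ref{app:upper}. Since $N_i\le w_iN$, we have
\begin{equation}\label{eq:eta}
\sum_i\eta_iN_i(v)\le10\rho+T\qquad\text{whenever }N(v)=1.
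\end{equation}

\begin{lemma}\label{lem:tails}
With the parameters of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] $\E N^*(g)\le2\rho$, \ $\Pr[N^*(g)>4\rho]\le\delta/3$, \ and \ $\E(N^*(g)-4\rho)_+\le\rho\delta$;
\item[(b)] $\E T\le\rho\delta$;
\item[(c)] $\E(Y-1-33\rho)_+\le\rho\delta$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) are Gaussian tail estimates. Part (c) is the upper half of a subspace embedding, and it follows from Lemma~\ref{lem:transfer} applied on the unit sphere of $N$. The proofs are in Appendix~\ref{app:upper}.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Finite sets.} Suppose first that $X$ is finite. Call $\beta\in X$ \emph{bad} if it is not $\eps$-stationary on $X$. For each bad $\beta$, fix $\beta'\in X$ with $L(\beta)>L(\beta')+\eps N(\beta'-\beta)$, and define
\[
r=N(\beta'-\beta),\qquad v=\frac{\beta'-\beta}{r},\qquad
h_i(\beta)=N_i(v)+\frac{f_i(\beta)-f_i(\beta')}{r}.
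\]
Set $h_i(\beta)=0$ if $\beta$ is not bad. These functions do not depend on $s$ or $g$. By \eqref{eq:lip}, $0\le h_i(\beta)\le2N_i(v)$ for bad $\beta$.

For each $i$ we claim that
\begin{equation}\label{eq:each}
\E h_i(\wt\beta)\le\E\big[s_ih_i(\wt\beta)\big]+\E\big[\eta_ih_i(\wt\beta)\big].
\end{equation}
If $p_i=1$, this is trivial. Otherwise, condition on $(s_j)_{j\ne i}$ and apply Lemma~\ref{lem:transfer} with $\Phi=\sum_{j\ne i}s_jf_j+5\rho N$, $f=f_i/p_i$, $\chi=p_is_i$, $M=2N_i/p_i$ and $\kappa=2u$.

Let $B$ be the event that $\wt\beta$ is bad. On $B$, let $\beta',r,v$ be the objects attached to $\wt\beta$. Optimality in \eqref{eq:estimator} gives
\[
\wt L(\wt\beta)-\wt L(\beta')\le5\rho\big(N(\beta')-N(\wt\beta)\big)+\ip g{\wt\beta-\beta'}\le r\big(5\rho+N^*(g)\big).
\]
Using this, the choice of $\beta'$, and \eqref{eq:eta}, we have on $B$
\[
\sum_ih_i(\wt\beta)\ge1+\eps,\qquad
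\sum_is_ih_i(\wt\beta)\le Y+5\rho+N^*(g),\qquad
\sum_i\eta_ih_i(\wt\beta)\le20\rho+2T.
\]
Outside $B$ all three sums vanish. Summing \eqref{eq:each} over $i$ and applying Lemma~\ref{lem:tails}, we obtain
\begin{align*}
(1+\eps)\Pr[B]&\le\E\big[\one_B\,(Y+N^*(g)+25\rho+2T)\big]\\
&\le(1+62\rho)\Pr[B]+\E(Y-1-33\rho)_++\E(N^*(g)-4\rho)_++2\,\E T\\
&\le(1+62\rho)\Pr[B]+4\rho\delta.
\end{align*}
Since $\eps=100\rho$, it follows that $\Pr[B]\le\delta/9$.

\paragraph{Closed sets.} Now let $X$ be closed, and let $H$ be the event $N^*(g)\le4\rho$. On $H$, the objective in \eqref{eq:estimator} is continuous and at least $\rho N(\beta)$, so it has a minimizer. For fixed $s$, the function
\[
x\longmapsto\sup_{\beta\in X}\big\{\ip x\beta-\wt L(\beta)-5\rho N(\beta)\big\}
\]
is convex and finite on the open set $\{N^*(x)<5\rho\}$, so it is differentiable almost everywhere there. Every minimizer in \eqref{eq:estimator} is a subgradient of this function at $g$. Thus $\wt\beta$ is almost surely unique on $H$.

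Choose finite sets $X_1\subseteq X_2\subseteq\cdots$ with union dense in $X$, and let $\beta_k$ minimize the same objective over $X_k$. On $H$, the objective values at $\beta_k$ decrease to the minimum over $X$. The sequence is therefore bounded, all its limit points are minimizers, and $\beta_k\to\wt\beta$ almost surely on $H$.

If $\wt\beta$ is not $\eps$-stationary on $X$, then $L(\wt\beta)>L(\beta')+\eps N(\beta'-\wt\beta)$ for some $\beta'\in X$. By continuity we may take $\beta'\in\bigcup_kX_k$, and then $\beta_k$ is bad in $X_k$ for all large $k$. By Fatou's lemma and the finite case, this happens on $H$ with probability at most $\delta/9$.

Adding $\delta/3$ for the complement of $H$ and $\delta/3$ for the number of queries completes the proof.\qed

\section{General Analysis for Convex Losses}\label{sec:general}

Theorem~\ref{t:general} follows from Theorem~\ref{thm:main} and the next statement.

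\begin{theorem}\label{thm:position}
For any seminorms $N_1,\dots,N_n$ on $\R^d$ whose sum is a norm, there are coordinates and admissible weights with $W=O(d)$.
\end{theorem}

We replace the Lewis coordinates by isotropic ones. A convex body is \emph{isotropic} if the uniform distribution on it has mean zero and identity covariance. In the following fact, part (a) is classical \citep[see][]{BGVV14}. Part (b) is the Gaussian form of the optimal mean width and mean norm estimates in \citet{Biz26}; the mean norm estimate builds on \citet{BK25}.

\begin{fact}\label{f:iso}
There are absolute constants $c>0$ and $C\ge2$ with the following property. Let $K_0\subset\R^d$ be a symmetric isotropic convex body, with associated norm $\|\cdot\|_{K_0}$, and let $U$ be uniform on $K_0$. Then:
\begin{enumerate}
\item[(a)] $\|x\|_2\le d+1$ for all $x\in K_0$, and $\E|\ip zU|\ge c\|z\|_2$ for all $z$;
\item[(b)] $\E\max_{x\in K_0}\ip\gamma x\le Cd\sqrt{\log3d}$ \ and \ $\E\|\gamma\|_{K_0}\le C\sqrt{\log3d}$.
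\end{enumerate}
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:position}]
Let $R=Cd$. Choose coordinates in which the unit ball of $N$ is $K_0/R$, with $K_0$ isotropic. By Fact~\ref{f:iso},
\[
\|v\|_2\le N(v),\qquad \E N^*(\gamma)\le\sqrt{\log3d},\qquad \E N(\gamma)\le CR\sqrt{\log3d}.
\]
Let $\kappa_i=\max_{\|v\|_2=1}N_i(v)$. By duality there is $z_i$ with $\|z_i\|_2=\kappa_i$ and $|\ip{z_i}v|\le N_i(v)$ for all $v$. Therefore
\[
c\sum_i\kappa_i\le\sum_i\E|\ip{z_i}U|\le\E N(U)\le R.
\]
Set $w_i=\kappa_i+\E N_i(\gamma)/\sqrt{\log3d}+d/n$. Then $d\le W\le R/c+CR+d=O(d)$, and all four conditions of Definition~\ref{def:adm} hold.
\end{proof}

\begin{remark}
Fact~\ref{f:iso} can be avoided at the cost of one logarithm. By the theorems of Figiel, Tomczak-Jaegermann and Pisier \citep[see][Chapters 2 and 3]{Pis89}, there are coordinates with $\E N(\gamma)\cdot\E N^*(\gamma)=O(d\log3d)$. Scale them so that $\E N^*(\gamma)=\sqrt{2/\pi}$. The Euclidean Lipschitz constant of a seminorm is at most $\sqrt{\pi/2}$ times its Gaussian mean. Hence $N^*\le\|\cdot\|_2\le N$, and the weights $w_i=\sqrt{\pi/2}\;\E N_i(\gamma)$ are admissible with $W=O(d\log3d)$.
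\end{remark}

We record two consequences. The first uses only Lewis weights.

\begin{corollary}\label{cor:apps}
Each of the following can be found with probability $1-\delta$ from $O(d\log(d/\delta)/\eps^2)$ labels.
\begin{enumerate}
\item[(a)] For a loss $l(z,y)\ge0$ that is convex and $1$-Lipschitz in $z$: an exact minimizer of
\[
\sum_i\big(l(a_i^\top\beta,y_i)+t_i\,a_i^\top\beta\big)\qquad\text{for some }t\in[-\eps,\eps]^n.
\]
\item[(b)] For $L(\beta)=\sum_i\|A_i\beta-y_i\|_{(i)}$, with known matrices $A_i$ having no common nonzero null vector, known norms $\|\cdot\|_{(i)}$, hidden vectors $y_i$, and any nonempty closed $X\subseteq\R^d$: a point $\wt\beta\in X$ with $L(\wt\beta)\le\frac{1+\eps}{1-\eps}\min_XL$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), combine Theorem~\ref{thm:main} with Lemmas~\ref{lem:equiv} and~\ref{lem:lewis}. For (b), apply Theorem~\ref{t:general} with $N_i(v)=\|A_iv\|_{(i)}$, and use $N(\beta-\wt\beta)\le L(\beta)+L(\wt\beta)$.
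\end{proof}

For example, logistic regression has $l(z,y)=\log(1+e^z)-yz$ with $y\in\{0,1\}$. Part (a) then says that the output solves the likelihood equations of the whole data set exactly, after each label is moved by at most $\eps$.

\section{Lower Bounds for $\ell_1$ Regression}\label{sec:lower}

We now prove the lower bound in Theorem~\ref{t:lad}, in the following form, and then Theorem~\ref{t:uniform}.

\begin{theorem}\label{thm:lower}
For $0<\eps\le1/4$ and $0<\delta\le0.01$, we have $\Bc(d,\eps,\delta)\ge d\log(d/\delta)/(144\,\eps^2)$.
\end{theorem}

As in \citet{CD21}, we reduce from a game with biased coins. There are $K$ coins with independent uniform signs $\theta_j\in\{\pm1\}$. Given the signs, coin $j$ produces $q$ independent labels in $\{\pm1\}$, each equal to $\theta_j$ with probability $1/2+\alpha$. Let $\bar y_j$ be their average. A deterministic player reads at most $m$ labels adaptively and then guesses the signs. The next lemma is a standard likelihood ratio calculation, given in Appendix~\ref{app:lower}.

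\begin{lemma}\label{lem:coins}
Let $0<\alpha\le1/4$. Given the player's transcript, the signs are independent, and any guess for $\theta_j$ is wrong with probability at least $1/(1+e^{\Lambda_j})$. Here the $\Lambda_j\ge0$ are functions of the transcript with
\[
\E\Big[\frac1K\sum_j\Lambda_j\Big]\le\frac{9\alpha^2m}{K}+0.6 .
\]
\end{lemma}

A relative error approximation determines most of the signs. A solution with small backward error determines all of them, and this accounts for the factor $\log d$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $K=d$ and $\alpha=\eps$. Let $A$ consist of $q$ copies of each basis vector $e_j$, labelled by coin $j$. For large $q$, with probability $1-\delta$ we have $\theta_j\bar y_j>\eps$ for every $j$.

On this event, suppose that $\theta_j\wt\beta_j\le0$. Adding $\theta_je_j$ to $\wt\beta$ lowers the loss by $1$ on each row of coin $j$ with label $\theta_j$, and raises it by at most $1$ on each other row of that coin. So $L$ falls by at least $q\theta_j\bar y_j>\eps q=\eps\|Ae_j\|_1$, which violates \eqref{eq:lad}. An algorithm as in Definition~\ref{def:backward} therefore recovers all the signs with probability at least $1-2\delta$. Fixing its random bits gives a deterministic player with the same property.

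Put $b=18\eps^2m/d+1.2$. By Lemma~\ref{lem:coins} and Markov's inequality, $\frac1d\sum_j\Lambda_j\le b$ with probability at least $1/2$. For such a transcript, Jensen's inequality gives $\sum_j1/(1+e^{\Lambda_j})\ge de^{-b}/2$. By conditional independence, some guess is then wrong with probability at least $1-\exp(-de^{-b}/2)\ge\frac12\min\{1,de^{-b}/2\}$. Hence
\[
2\delta\ge\tfrac14\min\{1,de^{-b}/2\}.
\]
As $\delta\le0.01$, this forces $de^{-b}\le16\delta$. Since $\log(d/\delta)\ge4.6$, we conclude that
\[
\frac{18\eps^2m}{d}\ge\log\frac d\delta-4\ge\frac18\log\frac d\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uniform}]
Let $k=\lfloor d/2\rfloor$ and $\alpha=40\eps$. Use $K=k^2$ coins indexed by $(i,j)\in[k]^2$, where coin $(i,j)$ labels $q$ copies of the row $e_i+e_{k+j}$. For large $q$, with probability $0.99$ we have $\theta_{ij}\bar y_{ij}\ge40\eps$ for all $i,j$. Assume that this holds and that $\wt L$ satisfies \eqref{eq:uniform}.

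For $i\in[k]$ and $S\subseteq[k]$, let $\beta=2\sum_{j\in[k]\setminus S}e_{k+j}$. For $y=\pm1$ we have $|1-y|-|y|=-y$ and $|3-y|-|2-y|=1$. Therefore
\[
L(\beta+e_i)-L(\beta)=q(k-|S|)-q\sum_{j\in S}\bar y_{ij},\qquad \|Ae_i\|_1=qk.
\]
So $\wt L$ provides an estimate of every sum $\sum_{j\in S}\bar y_{ij}$ with error at most $\eps k$. Choose any array $z$ whose corresponding sums are all within $\eps k$ of these estimates. One exists, since $\bar y$ qualifies. Taking for $S$ the positive and the negative entries of $(z_{ij}-\bar y_{ij})_j$ gives $\sum_j|z_{ij}-\bar y_{ij}|\le4\eps k$ for each $i$. Hence the sign of $z_{ij}$ differs from $\theta_{ij}$ for at most a tenth of the pairs.

Including the two failure events, this player's expected fraction of wrong guesses is at most $0.12$, and we may again fix its random bits. The function $1/(1+e^t)$ is convex and decreasing on $t\ge0$, so Lemma~\ref{lem:coins} gives
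\[
0.12\ge\frac1{1+\exp(9\alpha^2m/k^2+0.6)}.
\]
Thus $9\alpha^2m\ge k^2$, and $m=\Omega(d^2/\eps^2)$.
\end{proof}

\section{Conclusions and Future Directions}

Solving least absolute deviation regression exactly, up to a $1\pm\eps$ reweighting of the data, takes $\Theta(d\log(d/\delta)/\eps^2)$ labels. The same number of queries finds an $\eps$-stationary point of any sum of nonnegative convex losses with known Lipschitz seminorms. Estimating the slopes of the loss at all points is more expensive, by a factor of at least about $d/\log d$.

Three questions remain. For the $\ell_1$ loss, we do not know whether the random linear term is needed, or whether the randomness of the sample already plays its role. For a non-convex set $X$, such as the sparse vectors, our bound uses the ambient dimension, and one would like a measure of the complexity of $X$ in its place. Finally, Lemma~\ref{lem:transfer} needs convex terms, and we do not know what should replace it for redescending losses such as Tukey's.

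\begin{thebibliography}{99}\small

\bibitem[Areces et~al.(2026)]{ADS26}
F.~Areces, J.~Duchi, and M.~Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883, 2026.

\bibitem[Bassily et~al.(2016)]{BNS16}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem[Bizeul(2026)]{Biz26}
P.~Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

\bibitem[Bizeul and Klartag(2025)]{BK25}
P.~Bizeul and B.~Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Brazitikos et~al.(2014)]{BGVV14}
S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.

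\bibitem[Chaudhuri et~al.(2011)]{CMS11}
K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 12, 2011.

\bibitem[Chen and Derezi\'nski(2021)]{CD21}
X.~Chen and M.~Derezi\'nski. Query complexity of least absolute deviation regression via robust uniform convergence. In \emph{COLT}, 2021. arXiv:2102.02322.

\bibitem[Chen and Price(2019)]{CP19}
X.~Chen and E.~Price. Active regression via linear-sample sparsification. In \emph{COLT}, 2019.

\bibitem[Cohen and Peng(2015)]{CP15}
M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem[Duchi(2025)]{Duc25}
J.~Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.

\bibitem[Dwork et~al.(2015)]{DFH15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

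\bibitem[Ekeland(1974)]{Eke74}
I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47, 1974.

\bibitem[Figalli(2017)]{Fig17}
A.~Figalli. \emph{The Monge--Amp\`ere Equation and Its Applications}. EMS, 2017.

\bibitem[Jambulapati et~al.(2023)]{JLLS23}
A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford. Sparsifying sums of norms. In \emph{FOCS}, 2023.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71, 2005.

\bibitem[Koenker and Bassett(1978)]{KB78}
R.~Koenker and G.~Bassett. Regression quantiles. \emph{Econometrica}, 46, 1978.

\bibitem[Lewis(1978)]{Lew78}
D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63, 1978.

\bibitem[Musco et~al.(2022)]{MMWY22}
C.~Musco, C.~Musco, D.~P. Woodruff, and T.~Yasuda. Active linear regression for $\ell_p$ norms and beyond. In \emph{FOCS}, 2022.

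\bibitem[Parulekar et~al.(2021)]{PPP21}
A.~Parulekar, A.~Parulekar, and E.~Price. L1 regression with Lewis weights subsampling. In \emph{APPROX/RANDOM}, 2021. arXiv:2105.09433.

\bibitem[Pisier(1989)]{Pis89}
G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem[Reis and Rothvoss(2026)]{RR26}
V.~Reis and T.~Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

\bibitem[Talagrand(1990)]{Tal90}
M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.}, 108, 1990.

\bibitem[Tian and Royset(2025)]{TR25}
L.~Tian and J.~O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568, 2025.

\end{thebibliography}

\appendix

\section{Additional Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
The point $\wt\beta$ is $\eps$-stationary on $\R^d$ exactly when it minimizes the convex function $L(\beta)+\eps\|A(\beta-\wt\beta)\|_1$. By the sum rule for subdifferentials, this means that $0\in\partial L(\wt\beta)+A^\top t$ for some $t\in[-\eps,\eps]^n$, which is the first claim.

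For $\ell_1$ regression, let $r_i=a_i^\top\wt\beta-y_i$. The condition becomes $\sum_i(\sigma_i+t_i)a_i=0$, where $\sigma_i$ is a subgradient of $|\cdot|$ at $r_i$. If $r_i\ne0$, then $\sigma_i=\pm1$, and we set $c_i=1+\sigma_it_i$. If $r_i=0$, we set $c_i=1+\eps$. In both cases $\sigma_i+t_i$ is a subgradient of $c_i|\cdot|$ at $r_i$, so $\wt\beta$ minimizes $\sum_ic_if_i$.

Conversely, if $\wt\beta$ minimizes $\sum_ic_if_i$ with $|c_i-1|\le\eps$, then for every $\beta$,
\[
L(\wt\beta)-L(\beta)\le\sum_i(1-c_i)\big(f_i(\wt\beta)-f_i(\beta)\big)\le\eps\|A(\beta-\wt\beta)\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
In these coordinates the vectors $b_i=a_i/w_i$ have unit length, $\sum_iw_ib_ib_i^\top=I$, and $N_i(v)=w_i|\ip{b_i}v|$. Thus $N_i(v)\le w_i\|v\|_2$ and $\E N_i(\gamma)\le w_i$. Moreover,
\[
\|v\|_2^2=\sum_iw_i\ip{b_i}v^2\le\|v\|_2\,N(v),
\]
so $\|v\|_2\le N(v)$.

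It remains to bound $\E N^*(\gamma)$. If $N(v)\le1$, then $|\ip{b_i}v|\le1$, so for every $t>0$,
\[
\ip\gamma v=\sum_iw_i\ip{b_i}\gamma\ip{b_i}v\le t+\sum_iw_i\big(|\ip{b_i}\gamma|-t\big)_+ .
\]
Each positive part has mean at most $\int_t^\infty e^{-x^2/2}dx\le e^{-t^2/2}/t$. With $t=\sqrt{2\log3d}$ and $W=d$, we get $\E N^*(\gamma)\le t+1/(3t)\le2\sqrt{\log3W}$.
\end{proof}

\section{Additional Proofs from Section~\ref{sec:upper}}\label{app:upper}

We prove Lemma~\ref{lem:tails}. Throughout, $\lambda\ge\log3W\ge1$, $\sqrt{u\lambda}=\rho$, $u\le\sqrt u\le\rho\le1/100$ and $We^{-\lambda}=\delta/3$.

\subsection{The Gaussian Terms}

Part (a) follows from $N^*(g)=\sqrt u\,N^*(\gamma)$ and Fact~\ref{f:gauss} with $F=N^*$. For part (b), note that
\[
\eta_i-10\rho\le2\sqrt u\,\big(N_i(\gamma)/w_i-4\sqrt\lambda\big).
\]
Fact~\ref{f:gauss} with $F=N_i/w_i$ then gives $\E T\le2\sqrt u\,We^{-\lambda}\le\rho\delta$.

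\subsection{The Mean of $Y$}

We show that $\E Y\le1+30\rho$. Let $\tau=10\rho$ and $S=\{v:N(v)=1\}$. Let $s'$ be an independent copy of $s$, and put $\wt N'=\sum_is'_iN_i$. Since $\E\wt N'(v)=1$ on $S$, Jensen's inequality gives
\begin{equation}\label{eq:sym}
(1-\tau)\,\E Y-(1+\tau)\le\E\max_{v\in S}\big[(1-\tau)\wt N(v)-(1+\tau)\wt N'(v)\big].
\end{equation}

Let $J=\{i:s_i\ne s'_i\}$. Then $\Pr[i\in J]\le2p_i$, and every $i\in J$ has $p_i<1$. Given $J$, the variables $\chi_i=\one\{s'_i>0\}$, $i\in J$, are independent Bernoulli variables with mean $1/2$. Indices outside $J$ contribute nonpositive terms to the bracket in \eqref{eq:sym}, so the bracket is at most
\[
D(v)=\sum_{i\in J}(1-\tau-2\chi_i)\,\frac{N_i(v)}{p_i}.
\]

Fix a finite nonempty set $S_0\subseteq S$. Let $\wh v$ minimize $-D(v)-\ip gv$ over $S_0$, where $g$ is independent of $s$ and $s'$. Then
\[
\max_{v\in S_0}D(v)\le D(\wh v)+2N^*(g).
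\]
For $i\in J$, condition on $J$ and on the other $\chi_j$. The objective depends on $\chi_i$ only through the term $\chi_i\cdot2N_i/p_i$. We may therefore apply Lemma~\ref{lem:transfer} with $f=M=2N_i/p_i$, $\kappa=2u$, $p=1/2$ and $h=N_i/p_i$. The rest of the objective is not convex, which the lemma allows. It gives
\[
\E\big[2\chi_iN_i(\wh v)\mid J\big]\ge\E\big[(1-\eta_i)N_i(\wh v)\mid J\big].
\]
Since $N_i(\wh v)\le w_i$ and $J$ is independent of $\gamma$,
\[
\E D(\wh v)\le\E\sum_{i\in J}(\eta_i-\tau)\frac{N_i(\wh v)}{p_i}
\le\sum_i\frac{\Pr[i\in J]}{p_i}\,w_i\,\E(\eta_i-\tau)_+\le2\,\E T\le2\rho.
\]
Together with $\E N^*(g)\le2\rho$, this yields $\E\max_{S_0}D\le6\rho$. Letting $S_0$ increase to a dense subset of $S$ shows that the right side of \eqref{eq:sym} is at most $6\rho$. Hence
\[
\E Y\le\frac{1+16\rho}{1-10\rho}\le1+30\rho.
\]

\subsection{The Tail of $Y$}

View $Z=Y/u$ as a function of the independent variables $s_i$ with $p_i<1$, and let $Z_i$ be its value when $s_i$ is replaced by $0$. If $v\in S$ attains the maximum defining $Y$, then
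\[
0\le Z-Z_i\le\frac{s_iN_i(v)}{u}\le\frac{w_i}{p_iu}=1,\qquad
\sum_i(Z-Z_i)\le\frac{\wt N(v)}u=Z.
\]
Apply Fact~\ref{f:self} with $t=\rho$. Since $e^\rho-\rho-1\le\rho^2$, $\E Y\le2$ and $\rho/u=\lambda/\rho$, we get
\[
\E\exp\Big(\frac\lambda\rho\,(Y-\E Y)\Big)\le e^{2\lambda}.
\]
Finally, $x_+\le(\rho/\lambda)e^{\lambda x/\rho}$ for all real $x$. Therefore
\[
\E(Y-1-33\rho)_+\le\E(Y-\E Y-3\rho)_+\le\frac\rho\lambda\,e^{-\lambda}\le\rho\delta,
\]
which is part (c).\qed

\section{Additional Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:coins}]
We may assume that no label is read twice. Let $\omega=\log\frac{1+2\alpha}{1-2\alpha}$, which is at most $4.5\alpha$ for $\alpha\le1/4$. Let $\Gamma_j$ be $\omega$ times the sum of the labels read from coin $j$, and put $\Lambda_j=|\Gamma_j|$.

The player is deterministic, so the likelihood of a transcript, as a function of $\theta$, is proportional to $\prod_je^{\theta_j\Gamma_j/2}$. The posterior is therefore a product distribution, and the less likely value of $\theta_j$ has probability $1/(1+e^{\Lambda_j})$. Since $t/(1+e^t)\le0.3$ for $t\ge0$,
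\[
\E[\theta_j\Gamma_j\mid\text{transcript}]=\Lambda_j\Big(1-\frac2{1+e^{\Lambda_j}}\Big)\ge\Lambda_j-0.6 .
\]
On the other hand, given $\theta$ and the past, each query increases $\sum_j\theta_j\Gamma_j$ by $2\alpha\omega\le9\alpha^2$ in expectation. Thus $\E\sum_j\Lambda_j\le9\alpha^2m+0.6K$.
\end{proof}

\end{document}
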